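# A Theoretical Analysis of the Cost of Shuffling Once for Nonsmooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training data is often shuffled one time and then scanned repeatedly. We show that, for minimizing a regularized average of $m$ Lipschitz convex losses in unrestricted dimension, this is polynomially worse than random access for every first-order algorithm. With $K$ passes and one subgradient per visit, the worst-case error exceeds the random-access rate by a factor $\Omega((1+m/K)^{1/4})$. We also give an algorithm, storing $O(m)$ vectors, that loses only $O((1+m/K)^{1/2})$ once $K\ge\lceil\log_2 m\rceil^2$. Hence one shuffle matches random access if and only if $K=\Omega(m)$. The algorithm is optimal when also $K\ge m^{1/3}$, if the subgradient routine may make arbitrarily small errors that depend on its earlier calls. For exact, memoryless routines a gap between the two exponents remains.

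## 1 Regularized Convex Problems

Let $L_1,\dots,L_m:\mathbf R^d\to\mathbf R$ be convex and $G$-Lipschitz, with $m\ge2$, and let $\lambda>0$. We want to minimize

$$f(w)=\frac\lambda2\|w\|^2+F(w),\qquad F(w)=\frac1m\sum_{i=1}^mL_i(w).\tag{1}$$

Let $w^*$ be the minimizer. The *error* of an output $\hat w$ is $f(\hat w)-f(w^*)$. With $T$ randomly drawn examples, stochastic gradient descent (SGD) has expected error $O(G^2/(\lambda T))$ and expected squared distance $O(G^2/(\lambda^2T))$ from $w^*$ [13].

Random access to a disk is slow, which led Zinkevich [16] to ask what can be guaranteed with one shuffle followed by sequential reading. He analyzed a doubling method for smooth losses, by bounding the distance to the optimum and then converting distance into cost. We study his question without smoothness, and for all algorithms at once:

> If the file is shuffled one time and then only scanned, can any first-order algorithm do as well as random access?

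**The model.** The losses are fixed first, and are then put in a uniformly random order. A *sequential algorithm* makes $K$ passes in that order. At each visit to an example, it calls an oracle for that loss at $q$ adaptively chosen points. The usual case is $q=1$, and larger $q$ models reusing an example while it is in memory. The algorithm may be randomized, may know the order, and has unlimited memory and computation. Define

$$T=qmK,\qquad \Delta=1+T/K^2.\tag{2}$$

An *exact oracle* returns $L_i(w)$ and a subgradient that depends only on $i$ and $w$. A *$\gamma$-oracle* returns an affine function that lies below $L_i$ and is within $\gamma$ of $L_i$ at $w$. Its choice may depend on its earlier calls, as that of a warm-started inner solver does. With random access, such an oracle adds only $O(\gamma)$ to the error of SGD.

The table shows our results for $q=1$, in units of $G^2/\lambda$. The last column counts the passes needed to reach a small constant times $1/m$, the scale of the estimation error.

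| | Error after $K$ passes | Passes |
|---|---|---|
| Random access [13] | $O(1/(mK))$ | $O(1)$ |
| One shuffle, earlier work [8, 9] | $\tilde O(\min\{(mK)^{-1/2}+1/m,\ 1/K\})$ | $\tilde O(m)$ |
| Theorem 6, $K\ge\lceil\log_2m\rceil^2$ | $O(1/(mK)+m^{-1/2}K^{-3/2})$ | $O(m^{1/3})$ |
| Theorem 1, exact oracle | $\Omega(1/(mK)+m^{-3/4}K^{-5/4})$ | $\Omega(m^{1/5})$ |
| Theorem 2, $\gamma$-oracle, $K\ge m^{1/3}$ | $\Omega(1/(mK)+m^{-1/2}K^{-3/2})$ | $\Omega(m^{1/3})$ |

Theorem 6 also attains the random-access rate for the *distance* to $w^*$. So without smoothness, it is the conversion from distance to cost that a single shuffle makes expensive.

Earlier lower bounds for shuffling concern particular algorithms, as the survey [17] notes. The closest is that of Koren, Livni, Mansour and Sherman [6] for constant-step SGD. For arbitrary algorithms on (1), we know of no earlier bound beyond the random-access bound $\Omega(G^2/(\lambda T))$; see the discussion in [9]. Results for smooth losses point the other way. One shuffle can suffice for least squares [14], and variance reduction can reuse its samples [5].

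Our lower bounds use general convex losses in a very large dimension. They concern the empirical objective (1), not the population risk. Below, $c$ and $C$ denote positive absolute constants.

## 2 Theoretical Analysis of Arbitrary Sequential Algorithms

**Theorem 1** *Let $1\le q\le m$, $K\ge1$ and $G,\lambda>0$, and let $d$ be sufficiently large. For every sequential algorithm there are convex $G$-Lipschitz losses and an exact oracle, all fixed before the shuffle, such that*

$$\mathbf E f(\hat w)-f(w^*)\ge c\,\frac{G^2}{\lambda T}\,\Delta^{1/4}.$$

**Theorem 2** *Suppose also that $K^3\ge qm$. For every $\gamma>0$, the same statement holds for a $\gamma$-oracle with $\Delta^{1/2}$ in place of $\Delta^{1/4}$.*

The idea is that the algorithm must move along a hidden direction, which appears only faintly in noisy subgradients. Averaging out the noise takes a long sequence of dependent calls. Each subgradient records that sequence, so part of its noise encodes part of the file order. This part is penalized by two sets of examples that lie in separate stretches of the file. Removing it requires alternating between the two sets more often than $K$ passes allow.

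Maxima of affine functions come from [12], chains split between two parties from [1], and random rotations with flattened links from [15]. Recording examples in the iterate was used against gradient descent and SGD in [6, 10]. The new step is to force every algorithm to carry such a record, and to let the record choose who holds the chain.

We describe the losses and prove three lemmas before proving the theorems.

**The losses.** Fix positive integers $N\le T$ and $s$ such that

$$N=T\quad\text{or}\quad Ns\ge mK\sqrt T.\tag{3}$$

Put $\epsilon=1/(8\sqrt N)$ and $M=2K+1$. Take a finite set of *nodes*, to be specified for each theorem. A node $\nu$ has:

- one or more examples as *owners*;
- a *level* $j(\nu)$ and an offset $\theta_\nu\in[0,\epsilon/4]$;
- a vector $h_\nu$ of norm at most $\sqrt2$, its *mark*;
- $2K$ *chains* of its own, where each chain $\chi$ has two disjoint, possibly empty, sets of examples $S_\chi$ and $S'_\chi$.

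In a space $\mathbf R^D$, take orthonormal vectors $u$, $z_j$ for each level $j$, and $e_{\chi,1},\dots,e_{\chi,M}$ for each chain $\chi$. The marks are orthogonal to all of these. The *links* of $\chi$ are $b_{\chi,k}=e_{\chi,k}-e_{\chi,k-1}$ for $1\le k\le M$, where $e_{\chi,0}=0$. Examples in $S_\chi$ *hold* the odd links, and examples in $S'_\chi$ hold the even links.

For $0<\delta\le\epsilon/(120\sqrt D)$, define

$$g_\nu=-\epsilon u+z_{j(\nu)}+h_\nu+\frac1{\sqrt{2KM}}\sum_{\chi\text{ of }\nu}\sum_{k=1}^Me_{\chi,k},\qquad A_\nu(x)=\epsilon-\theta_\nu+\langle g_\nu,x\rangle,\tag{4}$$

$$\phi_i(x)=\max\Big\{0,\max_{\nu\text{ owned by }i}A_\nu(x)\Big\}+\Big(\sum_{b\text{ held by }i}\big(|\langle b,x\rangle|-2\delta\big)_+^2\Big)^{1/2}.\tag{5}$$

We have $\|g_\nu\|\le\sqrt5$, and the links held by one example are orthogonal with norm at most $\sqrt2$. So $\phi_i$ is convex, nonnegative and $4$-Lipschitz, and $\phi_i(u)=0$.

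Let $U:\mathbf R^D\to\mathbf R^d$ be a uniformly random linear isometry, independent of the shuffle, and set

$$L_i(w)=\max\{\phi_i(U^\top w),\ 16(\|w\|-1)\}.\tag{6}$$

These losses are $16$-Lipschitz and $F(Uu)=0$. Since $\phi_i(U^\top w)\le4(\|w\|+1)$, the norm term is the larger one whenever $\|w\|>2$.

**The answers.** If the norm term attains the maximum in (6), the oracle returns its value and gradient, and reveals nothing. Otherwise the oracle selects one term of the maximum in (5), either $0$ or a node. It returns the value and gradient in $w$ of that term plus the square root, using gradient zero for the root where it vanishes. Such a call *reveals* the selected node, if any, and the held links with $|\langle b,U^\top w\rangle|>2\delta$. The exact oracle selects the first maximizer in a fixed list.

Let $V_t$ be the span of the vectors $g_\nu$ and links revealed by the first $t$ calls. Let $w_t$ be the $t$-th query, and put $w_{T+1}=\hat w$. Call a run *regular* if $U^\top w_t$ is within $\delta$ of $V_{t-1}$ for every $t\le T+1$ with $\|w_t\|\le2$.

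**Lemma 3** *If $d$ is large enough, then for every algorithm and every selection rule, the run is regular with probability at least $0.9$.*

Appendix A contains the proof. Call a chain *separated* if $|S_\chi|,|S'_\chi|\ge s$ and all of $S_\chi$ precedes all of $S'_\chi$ in the file.

**Lemma 4** *Suppose that a regular run satisfies the following.*

*(i) Every example owns a node $\nu$ with $\langle g_\nu,x\rangle=-\epsilon\langle u,x\rangle$ for all $x\in V_T$.*

*(ii) There is a set $I$ of at most $N$ levels such that every revealed node with level outside $I$ has at least $K$ separated chains.*

*Then $F(\hat w)\ge\epsilon/5$.*

**Proof:** We first show that the last link of a separated chain is never revealed. At any time, let $k$ be the largest index of a revealed link of the chain, or $0$ if there is none. Each vector in the current span has equal coordinates $k+1,\dots,M$ on this chain, so it is orthogonal to links $k+2,\dots,M$. By regularity, and since $\sqrt2\delta<2\delta$, those links cannot be revealed by the next call.

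Thus a call raises $k$ by at most one, and only if its example holds link $k+1$. Successive increases alternate between $S_\chi$ and $S'_\chi$, so there are at most two per pass. Hence $k\le2K<M$ throughout.

If $\|\hat w\|>2$, then $F(\hat w)\ge16$ and we are done. Otherwise let $x$ be the projection of $U^\top\hat w$ onto $V_T$, so $\|x\|\le2$. Let $\phi_i^0$ be (5) with $\delta=0$. Then

$$L_i(\hat w)\ge\phi_i^0(x)-4\delta-2\delta\sqrt D\ge\phi_i^0(x)-\epsilon/20.$$

It therefore suffices to show that $\frac1m\sum_i\phi_i^0(x)\ge\epsilon/4$. If $\langle u,x\rangle\le1/2$, this follows from (i) and $\theta_\nu\le\epsilon/4$.

Suppose that $\langle u,x\rangle>1/2$. Write $x$ as $\sum_\nu\alpha_\nu g_\nu$ over revealed nodes, plus a combination of revealed links. Then $|\sum_\nu\alpha_\nu|>1/(2\epsilon)$. The nodes with level in $I$ contribute

$$\Big|\sum_{j\in I}\langle z_j,x\rangle\Big|\le2\sqrt N=\frac1{4\epsilon}$$

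to this sum, and so

$$\sum_{j(\nu)\notin I}|\alpha_\nu|\ge\frac1{4\epsilon}.\tag{7}$$

If $N=T$, we may take $I$ to be the set of all revealed levels, and (7) is a contradiction. So by (3) we may assume $Ns\ge mK\sqrt T$.

Choose $K$ separated chains of each revealed node with level outside $I$. This gives at most $TK$ chains. For a chosen chain $\chi$ of $\nu$, the last link is unrevealed, so

$$\sum_{k=1}^M\langle b_{\chi,k},x\rangle=\langle e_{\chi,M},x\rangle=\frac{\alpha_\nu}{\sqrt{2KM}}.$$

The vector of link values of $\chi$ therefore has norm at least $|\alpha_\nu|/(M\sqrt{2K})$.

Let $r_{i,\chi}$ be the norm of the part of this vector held by example $i$. The odd part and the even part each have at least $s$ holders, so $\sum_ir_{i,\chi}\ge s|\alpha_\nu|/(M\sqrt{2K})$. By Cauchy–Schwarz, $\phi_i^0(x)\ge(TK)^{-1/2}\sum_\chi r_{i,\chi}$, where the sum is over chosen chains. Using (7) and $M\le3K$,

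$$\frac1m\sum_i\phi_i^0(x)\ge\frac1{m\sqrt{TK}}\cdot\frac{Ks}{3K\sqrt{2K}}\cdot\frac1{4\epsilon}=\frac{64}{12\sqrt2}\cdot\frac{Ns}{mK\sqrt T}\,\epsilon\ge3\epsilon.\qquad\blacksquare$$

Suppose now that (i) and (ii) hold in every regular run, and take $\lambda=\epsilon/5$. Then $f(w^*)\le f(Uu)=\epsilon/10$, so the error is at least $\epsilon/10$ with probability at least $0.9$. Averaging over $U$, there is a fixed $U$ for which

$$\mathbf E f(\hat w)-f(w^*)\ge0.09\,\epsilon\ge c\,\frac{G^2}{\lambda N},\tag{8}$$

where $G=16$. Rescaling the arguments and values of the losses gives (8) for all $G$ and $\lambda$. It remains to choose the nodes.

**Nodes for the exact oracle.** Take

$$s=\big\lceil(m\sqrt T/q)^{1/2}\big\rceil,\qquad N=\min\{T,\ 8qsK\}.$$

These satisfy (3). A node is a sequence of between $1$ and $T+1$ quadruples $(i,j,\sigma,r)$. In the $k$-th quadruple,

$$i\in\{1,\dots,m\},\quad j\in\{1,\dots,k\},\quad \sigma\in\{-1,1\},\quad r\in\{1,\dots,T+1\}.$$

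The last quadruple gives the node's only owner $i$, its level $j$ and its sign $\sigma$. The index $r$ just provides spare copies. The *parent* of a node is obtained by deleting its last quadruple.

Take further orthonormal vectors $a_\nu$, one per node, and let $a_\emptyset=0$. Set

$$h_\nu=a_\nu+\sigma a_{\mathrm{parent}(\nu)}.$$

Let $\theta_\nu=0$ for nodes of length one, and $\theta_\nu=\epsilon/4$ otherwise.

If $\nu$ has length at least $8qsK$, cut the first $8qsK$ example indices in its sequence into $2K$ consecutive *windows* of length $4qs$, one for each chain. Let $S_\chi$ be the examples that occur only in the first half of the window, and $S'_\chi$ those that occur only in the second half. For shorter nodes these sets are empty. None of this depends on the shuffle.

**Lemma 5** *If $\delta$ is small enough, then in every regular run with the exact oracle, each revealed node either has length one or has a parent revealed by an earlier call.*

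**Proof:** Let $\mathcal R$ be a set of at most $T$ nodes that contains the nonempty parents of its members. Let $V$ be spanned by $\{g_\nu:\nu\in\mathcal R\}$ and some links of nodes in $\mathcal R$. Call a node an *orphan* if its parent is nonempty and not in $\mathcal R$.

We claim that for every $x\in V$ and every example $i$, some non-orphan owned by $i$ has a strictly larger value at $x$ than every orphan.

Write $x=\sum_{\nu\in\mathcal R}\alpha_\nu g_\nu$ plus links. Put $B=\epsilon(1-\langle u,x\rangle)$ and $Z_j=\langle z_j,x\rangle$. For $\nu\notin\mathcal R$, the vector $x$ is orthogonal to $a_\nu$ and to the chains of $\nu$. Hence

$$A_\nu(x)=B+Z_{j(\nu)}+\sigma\langle a_{\mathrm{parent}(\nu)},x\rangle-\theta_\nu.\tag{9}$$

In particular, every orphan has value at most $B+\max_jZ_j-\epsilon/4$.

If all $\alpha_\nu$ are zero, then all $Z_j$ are zero. Example $i$ owns a node of length one outside $\mathcal R$, and its value is $B$. This proves the claim in that case.

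Otherwise, let $\nu$ be a longest node with $\alpha_\nu\ne0$, and let $\ell\le T$ be its length. Then $\langle a_\nu,x\rangle=\alpha_\nu$. A node's level never exceeds its length, so $Z_j=0$ for $j>\ell$. Thus $\max_jZ_j$ is attained at a level $j\le\ell+1$. Choose a child of $\nu$ outside $\mathcal R$ with this level, owner $i$, and the sign of $\alpha_\nu$. The spare copies ensure that one exists. By (9), its value is

$$B+\max_jZ_j+|\alpha_\nu|-\epsilon/4,$$

which proves the claim.

The gap between the best non-orphan owned by $i$ and the best orphan is continuous and positive on the compact set $\{x\in V:\|x\|\le2\}$. There are finitely many choices of $\mathcal R$, $V$ and $i$. So the gap has a positive lower bound $\eta$, which does not depend on $\delta$. If $2\sqrt5\,\delta<\eta$, no orphan is a maximizer at any point within $\delta$ of that compact set.

Now use induction on the calls, with $\mathcal R$ the set of revealed nodes and $V$ the current span. A call in a regular run cannot select an orphan. It also cannot reveal a link of a node outside $\mathcal R$, because such links are orthogonal to $V$. So the assumptions on $\mathcal R$ and $V$ are preserved. ■

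**Proof (of Theorem 1):** Choose $\delta$ as in Lemma 5 and then $d$ as in Lemma 3. Consider a regular run.

Revealed nodes have length, and hence level, at most $T$. Every example owns a node of level $T+1$ whose parent is unrevealed. This node satisfies (i).

If $N=T$, then (ii) holds with $I=\{1,\dots,T\}$. Otherwise let $I=\{1,\dots,8qsK\}$. A revealed node with level outside $I$ has length greater than $8qsK$. By Lemma 5, its successive prefixes were first revealed at increasing times, each by a call to its owner. So its example indices form a subsequence of the sequence of calls.

At most $K-1$ of its $2K$ windows cross a boundary between passes. Any other window lists examples in file order, each at most $q$ times. Each half of such a window contains at least $2s$ different examples, and the halves share at most one. The corresponding chain is therefore separated, which gives (ii).

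Thus (8) holds. Since $q\le m$, we have $s\le2(m\sqrt T/q)^{1/2}$, and so

$$N\le\min\{T,\ 16K^{1/2}T^{3/4}\}\le C\,T\Delta^{-1/4}.\qquad\blacksquare$$

**Proof (of Theorem 2):** We work in the scale $G=16$, $\lambda=\epsilon/5$, with $\gamma$ rescaled accordingly. Take $s=\lfloor m/2\rfloor$ and $N=\min\{T,\lceil3K\sqrt T\rceil\}$. Then (3) holds, and $K^3\ge qm$ gives $N\ge qm$.

The nodes are now the pairs $(t,S)$, where $1\le t\le T+1$ and $S$ is a set of $s$ examples. Each node has a level of its own, is owned by every example, and has zero mark and zero offset. All its chains have $S_\chi=S$, and $S'_\chi$ is the complement of $S$.

Define $\nu_t=(t,S_t)$ as follows. For $t\le qm$, $S_t$ is a fixed set. For $t>qm$, it is the set of the first $s$ examples in the file, which the oracle knows from its earlier calls. At call $t$, the oracle selects the best of $0,\nu_1,\dots,\nu_t$ if this is within $\gamma$ of the maximum in (5). Otherwise it selects a true maximizer. This is a $\gamma$-oracle.

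Take $\delta\le\gamma/5$, and consider a regular run. We show by induction that the second alternative is never used. If it has not been used before call $t$, then $V_{t-1}$ involves only $\nu_1,\dots,\nu_{t-1}$ and their links, since the links of other nodes stay orthogonal to the span. On $V_{t-1}$, every other node has the same value as $\nu_t$. At the query, these values differ by at most $2\sqrt5\,\delta\le\gamma$, so the first alternative applies.

Any node $(T+1,S)$ now satisfies (i). Condition (ii) holds with $I$ the levels of $\nu_1,\dots,\nu_{qm}$, because every chain of a later $\nu_t$ is separated. So (8) holds, with $N\le CT\Delta^{-1/2}$. ■

## 3 Theoretical Analysis of Anchored Descent

**Theorem 6** *Let $K\ge q\lceil\log_2m\rceil^2$. In every dimension, with an exact oracle or any $\gamma$-oracle with $\gamma\le G^2/(\lambda T^2)$, Algorithm 2 uses at most $K$ passes and produces points $v_0$ and $\hat w$ with*

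$$\mathbf E\|v_0-w^*\|^2\le C\,\frac{G^2}{\lambda^2T},\qquad \mathbf Ef(\hat w)-f(w^*)\le C\,\frac{G^2}{\lambda T}\,\Delta^{1/2}.$$

The algorithm takes incremental subgradient steps and learns multipliers that cancel their drift within a pass. Such multipliers are standard in consensus optimization [2], and were combined with subgradient steps in [7]. Here we use them at every scale of the file. As in [11, 16], the randomness of the order is used only to control sums of gradients at the optimum. The first stage doubles its effort in each epoch, following [16]. The second converts distance into cost by increasing the regularization, following [3, 4].

Let $n=qm$ be the number of calls in a pass. A *hierarchy of depth $J$* is a sequence $\mathcal P_0,\dots,\mathcal P_J$ of partitions of these calls into intervals, called blocks. Each partition refines the one before it, $\mathcal P_0$ has one block, and the blocks of $\mathcal P_J$ are the visits to single examples. The *children* of $B\in\mathcal P_\ell$ are the blocks of $\mathcal P_{\ell+1}$ inside it. Blocks at different depths are treated as different objects.

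We use two hierarchies. The *flat* one has $J=1$. The *dyadic* one has $J=\lceil\log_2m\rceil$, and splits each block of two or more examples into two blocks as evenly as possible.

---

**Algorithm 1** Anchored Epoch

**Input:** a quadratic $\psi$ with Hessian $\mu$ times the identity, a start $v$, passes $k$, a hierarchy of depth $J$.

1. Set $\rho=\mu k/(16J)$ and $w=v$. Set anchors $p_\ell=v$ for $\ell<J$, and multipliers $y_B=0$ for all blocks of positive depth.
2. For each of the $nk$ calls, with $B_0\supseteq\dots\supseteq B_J$ the blocks that contain it:
   - Obtain the slope $g$ from the oracle at $w$.
   - Replace $w$ by the *new point*, the minimizer over $x$ of
$$\frac{\langle g,x\rangle+\psi(x)}n+\sum_{\ell<J}\frac{\frac\rho2\|x-p_\ell\|^2-\langle y_{B_{\ell+1}},x\rangle}{|B_\ell|}+\frac{J\rho}2\|x-w\|^2.$$
   - For each $\ell<J$ such that $B=B_\ell$ ends at this call, set $p_\ell\leftarrow\bar w_B$, and set $y_{B'}\leftarrow y_{B'}-\rho(\bar w_{B'}-\bar w_B)$ for every child $B'$. Here $\bar w_B$ is the mean of the new points of $B$ in this pass.
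3. Return the mean $\bar w$ of all $nk$ new points.

---

Each new point is an explicit linear combination of stored vectors. There are $O(m)$ multipliers, and those of each depth are used in file order.

---

**Algorithm 2** Doubling and Halving Anchored Descent

1. If $K<128$, return $v_0=\hat w=0$.
2. Set $v_0=0$. For $r=\lceil\log_2T\rceil$ down to $1$, replace $v_0$ by the result of a dyadic epoch started at $v_0$, with $\psi(x)=\frac\lambda2\|x\|^2$ and $\lceil K2^{-r-2}\rceil$ passes.
3. Let $\beta_r=8^r\lambda\sqrt\Delta$ and $\psi_r(x)=\frac\lambda2\|x\|^2+\frac{\beta_r}2\|x-v_{r-1}\|^2$. For $r=1,\dots,H$, where $H=\lfloor\log_2K\rfloor-1$, let $v_r$ be the result of a flat epoch started at $v_{r-1}$, with $\psi_r$ and $\lfloor K2^{-r-1}\rfloor$ passes.
4. Return $v_0$ and the minimizer $\hat w$ of $\psi_{H+1}$.

---

The proof rests on one deterministic lemma. For a given $\psi$, let $x^*$ minimize $\psi+F$, and choose $g_i^*\in\partial L_i(x^*)$ with mean $-\nabla\psi(x^*)$. For a call $t$ to example $i$, put $\xi_t=g_i^*+\nabla\psi(x^*)$. Over one pass, these vectors have mean zero and mean squared norm at most $G^2$. Let $\bar\xi_B$ be their mean over a block $B$, and define

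$$Y=\sum_{\ell<J}\ \sum_{B\in\mathcal P_\ell}\ \sum_{B'\text{ child of }B}\frac{|B||B'|}{n^2}\|\bar\xi_{B'}\|^2.\tag{10}$$

**Lemma 7** *For every order and every $\gamma$-oracle, Algorithm 1 satisfies*

$$\|\bar w-x^*\|^2\le\frac{\|v-x^*\|^2}{16}+\frac{8JY}{\mu^2k^2}+\frac{32G^2}{\mu^2nk}+\frac\gamma\mu.$$

Appendix B contains the proof. An exact oracle is the case $\gamma=0$.

**Proof (of Theorem 6):** If $K<128$, the hypothesis bounds $T$ by a constant. The claims then follow from $\|w^*\|\le G/\lambda$ and $f(0)-f(w^*)\le G^2/(2\lambda)$.

Let $K\ge128$. The hypothesis gives

$$\lceil\log_2T\rceil\le\sqrt K+2\log_2K+1\le K/4.$$

So steps 2 and 3 each use at most $K/2$ passes.

*Distance.* In step 2 we have $x^*=w^*$, so the $g_i^*$ can be chosen before the shuffle. A block $B'$ of $b$ examples is a sample without replacement, and hence $\mathbf E\|\bar\xi_{B'}\|^2\le G^2/b$. Its parent has at most $3b$ examples. Its term in (10) thus has expectation at most $3bG^2/m^2$, and summing gives

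$$\mathbf EY\le 3JG^2/m.$$

Since $J^2/(mK^2)\le1/T$, the last three terms of Lemma 7 have expectation at most $C4^rG^2/(\lambda^2T)$ in epoch $r$. The $r-1$ later epochs multiply this contribution by $16^{-(r-1)}$. The initial squared distance, at most $G^2/\lambda^2$, is multiplied by at most $1/T$. Summing over $r$ proves the first claim.

*Cost.* In step 3, the minimizer $x_r^*$ of $\psi_r+F$ depends on the shuffle. However, the flat hierarchy has $Y\le G^2$ for every order. Define

$$\Phi_r=\min_x\,(\psi_r+F)(x)=f(x_r^*)+\frac{\beta_r}2\|x_r^*-v_{r-1}\|^2.$$

Epoch $r$ has at least $K2^{-r-2}$ passes and has $\mu\ge\beta_r$. Evaluating $\psi_{r+1}+F$ at $x_r^*$ and applying Lemma 7 gives

$$\Phi_{r+1}\le f(x_r^*)+4\beta_r\|v_r-x_r^*\|^2\le\Phi_r+\frac{C4^rG^2}{\beta_r}\Big(\frac1{K^2}+\frac1T\Big)+4\gamma.\tag{11}$$

Because $1/K^2+1/T=\Delta/T$, the middle term equals $C2^{-r}G^2\sqrt\Delta/(\lambda T)$. Also $H\gamma\le G^2/(\lambda T)$, and

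$$\Phi_1\le f(w^*)+4\lambda\sqrt\Delta\,\|v_0-w^*\|^2.$$

Summing (11) and using the first claim gives $\mathbf E\Phi_{H+1}\le f(w^*)+CG^2\sqrt\Delta/(\lambda T)$.

Finally, $\hat w$ minimizes $\psi_{H+1}$, so for every $x$,

$$(\psi_{H+1}+F)(x)\ge f(\hat w)+\frac{\beta_{H+1}}2\|x-\hat w\|^2-G\|x-\hat w\|\ge f(\hat w)-\frac{G^2}{2\beta_{H+1}}.$$

Since $\beta_{H+1}\ge\lambda\sqrt\Delta K^3/8$ and $1/K^3\le\Delta/T$, we get $f(\hat w)\le\Phi_{H+1}+4G^2\sqrt\Delta/(\lambda T)$. This proves the second claim. ■

The results carry over to the unregularized problem.

**Corollary 8** *Measure error by $F(\hat w)-\min_{\|w\|\le R}F(w)$, with $\hat w$ unconstrained. Under the hypotheses of Theorem 1, the worst-case expected error is $\Omega(GR\,T^{-1/2}\Delta^{1/8})$. Under those of Theorem 2 it is $\Omega(GR\,T^{-1/2}\Delta^{1/4})$. If $K\ge q\lceil\log_2m\rceil^2$ and $\gamma\le GR/T^2$, then expected error $O(GR\,T^{-1/2}\Delta^{1/4})$ is attainable.*

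**Proof:** The losses (6) have $F(Uu)=0$ with $\|Uu\|=1$, and Lemmas 3 and 4 give $\mathbf EF(\hat w)\ge c/\sqrt N$. Rescaling proves the lower bounds. For the upper bound, apply Theorem 6 with $\lambda=G\Delta^{1/4}/(R\sqrt T)$, and use $F\le f$ and $f(w^*)\le\min_{\|w\|\le R}F(w)+\lambda R^2/2$. ■

For $q=1$ and $\lceil\log_2m\rceil^2\le K\le m$, this upper bound is $O(GR\,m^{-1/4}K^{-3/4})$. The single-shuffle bounds of [6, 9] are of order $GR\,m^{-1/4}K^{-1/4}$.

## 4 Conclusion

For Lipschitz convex losses in high dimension, no first-order algorithm can fully compensate for shuffling only once. With one subgradient per visit, the random-access error is attainable exactly when the number of passes is at least proportional to the number of examples. The random-access distance to the optimum is attainable after only $\lceil\log_2m\rceil^2$ passes.

Three questions remain. For exact oracles we have not closed the gap between $\Delta^{1/4}$ and $\Delta^{1/2}$. The lower bounds use at least exponentially many dimensions, and we do not know whether polynomially many suffice. Finally, the algorithm stores $O(m)$ multipliers, and it would be useful to know whether its rate is possible with a few vectors.

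## A Random Rotations

**Proof (of Lemma 3):** Fix the order and the algorithm's random choices. The *label* of an answer says whether the norm term was used, and otherwise names the selected term and the revealed links. The number $Q$ of label sequences of length at most $T$ is finite and independent of $d$. Given its label and the query, an answer can be computed from the images under $U$ of the vectors that the label names.

Fix a label sequence, and let $V$ be the span of the vectors it names. Run the algorithm on answers computed from these labels, whether or not they are the true ones. On impossible histories, define its behavior arbitrarily. Its next point $w$ is then a function of the restriction of $U$ to $V$.

Given that restriction, $U$ sends each unit vector of $V^\perp$ to a uniformly random unit vector of $(UV)^\perp$, a space of dimension at least $d-D$. Summing over an orthonormal basis of $V^\perp$,

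$$\mathbf E\big[\mathrm{dist}(U^\top w,V)^2\,\mathbf 1\{\|w\|\le2\}\big]\le\frac{4D}{d-D}.$$

Every prefix of the true run follows one of the $Q$ label sequences. By Markov's inequality and a union bound, the run fails to be regular with probability at most $4QD/(\delta^2(d-D))$. This is at most $0.1$ for large $d$. ■

## B Analyzing One Epoch

**Proof (of Lemma 7):** For a child $B'$ of $B$, define

$$\omega_{B'}=\frac{|B'|}{|B|},\qquad y^*_{B'}=\frac{|B|}n(\bar\xi_{B'}-\bar\xi_B).$$

Over the children of any block, $\sum\omega_{B'}y^*_{B'}=0$. The same holds for the multipliers $y_{B'}$, since their update preserves this sum. A variance is at most a second moment, so $\sum\omega_{B'}\|y^*_{B'}\|^2\le Y$, where this sum is over all blocks of positive depth. Also $\bar\xi_{B_0}=0$ and $\bar\xi_{B_J}=\xi_t$ at call $t$, which gives

$$\sum_{\ell<J}\frac{y^*_{B_{\ell+1}}}{|B_\ell|}=\frac{\xi_t}n.\tag{12}$$

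*One call.* Consider call $t$, to example $i$, with query $w$, slope $g$ and new point $w'$. An affine minorant of a $G$-Lipschitz function has slope of norm at most $G$. Adding the inequalities that define $g$ and $g_i^*$ gives $\langle g-g_i^*,w-x^*\rangle\ge-\gamma$. Therefore

$$\langle g-g_i^*,w'-x^*\rangle\ge-\gamma-2G\|w'-w\|.\tag{13}$$

We have $g+\nabla\psi(w')=(g-g_i^*)+\xi_t+\mu(w'-x^*)$. By (12), the optimality condition for $w'$ is

$$\frac{g-g_i^*+\mu(w'-x^*)}n+\sum_{\ell<J}\frac{\rho(w'-p_\ell)+y^*_{B_{\ell+1}}-y_{B_{\ell+1}}}{|B_\ell|}+J\rho(w'-w)=0.$$

Take the inner product with $w'-x^*$, and let $E_{t,\ell}$ be the contribution of the $\ell$-th summand. Using (13),

$$\begin{aligned}&\frac\mu n\|w'-x^*\|^2+\sum_{\ell<J}E_{t,\ell}+\frac{J\rho}2\big(\|w'-x^*\|^2-\|w-x^*\|^2\big)\\&\qquad\le\frac{\gamma+2G\|w'-w\|}n-\frac{J\rho}2\|w'-w\|^2\ \le\ \frac\gamma n+\frac{2G^2}{J\rho n^2}.\end{aligned}\tag{14}$$

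*One block.* Sum $E_{t,\ell}$ over one traversal of a block $B\in\mathcal P_\ell$. During it, $p_\ell$ and the multipliers of the children of $B$ are constant. Let $\sigma_B^2$ be the mean of $\|w'-\bar w_B\|^2$ over the block. The anchor terms contribute

$$\rho\sigma_B^2+\rho\langle\bar w_B-p_\ell,\bar w_B-x^*\rangle\ge\rho\sigma_B^2+\frac\rho2\big(\|\bar w_B-x^*\|^2-\|p_\ell-x^*\|^2\big).\tag{15}$$

Let $y^+$ denote the updated multipliers. Because $y^*-y$ has weighted mean zero over the children, the multiplier terms contribute

$$\begin{aligned}&\sum_{B'}\omega_{B'}\langle y^*_{B'}-y_{B'},\bar w_{B'}-\bar w_B\rangle\\&\qquad=\sum_{B'}\omega_{B'}\Big(\frac{\|y^+_{B'}-y^*_{B'}\|^2-\|y_{B'}-y^*_{B'}\|^2}{2\rho}-\frac\rho2\|\bar w_{B'}-\bar w_B\|^2\Big).\end{aligned}\tag{16}$$

By Jensen's inequality, $\sum_{B'}\omega_{B'}\|\bar w_{B'}-\bar w_B\|^2\le\sigma_B^2$. So the term $\rho\sigma_B^2$ in (15) absorbs the last term of (16).

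*The whole epoch.* Sum (14) over all $nk$ calls. The differences in (14) telescope over calls. Those in (15) telescope over consecutive blocks of each depth, since $\bar w_B$ is the next anchor. Those in (16) telescope over passes. Dropping the nonnegative final terms and using convexity of the squared norm,

$$\mu k\|\bar w-x^*\|^2\le J\rho\|v-x^*\|^2+\frac Y{2\rho}+\frac{2kG^2}{J\rho n}+k\gamma.$$

Substituting $\rho=\mu k/(16J)$ and dividing by $\mu k$ proves the lemma. ■
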